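# What Does Logarithmic Regret Cost Under Adversarial Contexts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study realizable contextual bandits in which the contexts are adversarial and the best action leads by a gap $\Delta$. Foster, Rakhlin, Simchi-Levi and Xu (2021) introduced the policy eluder dimension $d_{\rm pol}$ for this problem and proved a lower bound in terms of it. Whether it also gives an upper bound was left open. We show that it does, and we determine when the size of the value class $\mathcal F$ must be paid for as well.

- **Strong adversary:** the contexts may depend on the past. One algorithm, which does not know $\Delta$, has regret $O(\min\{d_{\rm pol}\log(|\mathcal F|T)/\Delta,\ \sqrt{AT\log(|\mathcal F|T)}\})$ with $A$ actions and $T$ rounds. Every policy class admits a lower bound of $\Omega(d_{\rm pol}\log T/\Delta)$ for large $T$.
- **Weak adversary:** the contexts are fixed in advance. With two actions, the minimax regret of every policy class is $\Theta(d_{\rm pol}\log T/\Delta)$ once $T\ge(16d_{\rm pol}/\Delta)^4$. The constants are absolute, and the size of the class does not appear. With three actions this fails: some classes force regret $\Omega(d_{\rm pol}\log|\mathcal F|/\Delta)$, which can be of order $d_{\rm pol}^2/\Delta$.

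## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context, picks one of $A$ actions, and observes only that action's reward. If the mean reward lies in a known class $\mathcal F$, regret of order $\sqrt{AT\log|\mathcal F|}$ is achievable for arbitrary contexts (Foster and Rakhlin, 2020).

Without contexts, a gap $\Delta$ between the two best actions reduces the regret to $O(A\log T/\Delta)$ (Lai and Robbins, 1985). With contexts, Foster et al. (2021) showed that logarithmic regret also depends on how much the members of the class can disagree. For i.i.d. contexts they gave upper and lower bounds for disagreement in values and for disagreement in greedy policies. For adversarial contexts one of these four bounds is missing. They defined the policy eluder dimension $d_{\rm pol}$ and proved a lower bound of order $d_{\rm pol}/\Delta$, but gave no upper bound in terms of it. To our knowledge, none has been given since.

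We approach this question with an idea of Jia, Qian, Rakhlin and Wei (2024). In their study of reward variance, they split learning into two tasks. *Local estimation* is handled by a Prod forecaster and inverse gap weighting. *Global search* is triggered by a disagreement check and charged to an eluder dimension. Keeping the tasks apart makes their costs add.

We use this split twice. First, checking disagreement between policies instead of values gives regret $O(d_{\rm pol}\log(|\mathcal F|T)/\Delta)$, which answers the question. This bound is still a product, because the search relies on a confidence set of radius $\log|\mathcal F|$. Second, for two actions and a fixed context sequence, we give the two tasks separate data and dispense with the confidence set. The costs then add, and the regret matches the lower bound up to an absolute constant.

The restriction to two actions is necessary. By hiding a parity inside the needle construction of Jia et al. (2024), we show that three actions already force the product. Appendix A discusses further related work.

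## 2 Preliminaries

Let $\mathcal X$ be a context space, $\mathcal A$ a set of $A$ actions, and $\mathcal F\subset[0,1]^{\mathcal X\times\mathcal A}$ a known class. In round $t$ the learner sees $x_t$, plays $a_t$, and receives $r_t\in[0,1]$. Given the past, $x_t$ and $a_t$, the mean of $r_t$ is $f^\star(x_t,a_t)$.

Each $f$ has a greedy policy $\pi_f(x)\in\arg\max_a f(x,a)$, with ties broken by a fixed rule. Write $\Pi=\{\pi_f:f\in\mathcal F\}$ and $\pi^\star=\pi_{f^\star}$, and assume $|\Pi|\ge2$ and $T\ge2$. The regret is
$$R_T=\sum_{t=1}^T\big(f^\star(x_t,\pi^\star(x_t))-f^\star(x_t,a_t)\big).$$

**Assumption 2.1 (Realizability and gap).** We have $f^\star\in\mathcal F$. For some $\Delta\in(0,1]$, every $x$ and every $a\ne\pi^\star(x)$ satisfy $f^\star(x,\pi^\star(x))-f^\star(x,a)\ge\Delta$.

The learner is not told $\Delta$. A *strong* adversary chooses each context and the reward laws after seeing all earlier rounds. A *weak* adversary fixes the contexts, and the reward law of each pair $(t,a)$, before the game starts. Its rewards are drawn independently across rounds. By conditioning, upper bounds against the weak adversary also cover i.i.d. contexts.

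**Definition 2.1 (Policy eluder dimension; Foster et al., 2021).** For $\pi^\circ\in\Pi$ and contexts $x_1,\dots,x_m$, let
$$\mathcal C_i=\{\pi(x_i):\ \pi\in\Pi,\ \pi(x_j)=\pi^\circ(x_j)\text{ for all }j<i\}.$$
Let $d(\pi^\circ)$ be the supremum of $\sum_i(|\mathcal C_i|-1)$ over all finite sequences, and let $d_{\rm pol}=\sup_{\pi^\circ\in\Pi}d(\pi^\circ)$.

The sum counts the context-action pairs at which some policy departs from $\pi^\circ$ for the first time. We have listed pairs that share a context together. We assume throughout that $d_{\rm pol}<\infty$.

## 3 Results Overview

Table 1 collects the bounds, and the next two subsections explain them.

**Table 1.** Expected regret, up to absolute constants. The lower bounds require $T$ to exceed a polynomial in $d_{\rm pol}/\Delta$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Strong adversary, any $A$ | $d_{\rm pol}\log(\lvert\mathcal F\rvert T)/\Delta$ (Theorem 4.2) | $d_{\rm pol}\log T/\Delta$ for every $\Pi$ (Theorem 4.1) |
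| Weak adversary, $A=3$ | $d_{\rm pol}\log(\lvert\mathcal F\rvert T)/\Delta$ (Theorem 4.2) | $d_{\rm pol}\log\lvert\mathcal F\rvert/\Delta$ for some $\Pi$ (Theorem 5.1) |
| Weak adversary, $A=2$ | $d_{\rm pol}\log T/\Delta$ (Theorem 5.2) | $d_{\rm pol}\log T/\Delta$ for every $\Pi$ (Theorem 4.1) |

### 3.1 Strong Adversary Case (Section 4)

Fix any policy class $\Pi$, and take the worst case over value classes of size at most $T$ that induce it. For $\Delta\le1/8$ and $T\ge\max\{|\Pi|,(16d_{\rm pol}/\Delta)^4\}$, the first row shows that the minimax regret is $\Theta(d_{\rm pol}\log T/\Delta)$. A particular value class may be easier than this worst case.

### 3.2 Weak Adversary Case (Section 5)

When the class is much larger than the horizon, the two bounds in the first row separate. With three actions, the upper bound cannot be improved in general. With two actions, the lower bound is tight for every $\Pi$, even if $\mathcal F$ contains all functions whose greedy policy lies in $\Pi$.

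### 3.3 Comparison with Foster et al. (2021) and Sekhari et al. (2023)

The policy-based upper bounds of Foster et al. (2021) require i.i.d. contexts. For adversarial contexts, their upper bound and that of Sekhari et al. (2023) use the eluder dimension of the *values* (Russo and Van Roy, 2013), multiplied by an estimation complexity such as $\log|\mathcal F|$.

Neither dimension controls the other. Linear classes favor the value dimension. For the opposite direction, take $\mathcal X=[n]$ and $\mathcal A=\{\pm1\}$. For $j\in[n]$ and $y\in\{\pm1\}$, set $f_{j,y}(x,y)=\frac34$ and $f_{j,y}(x,-y)=\frac12\mathbb I[x\ne j]$. The value dimension is at least $n-1$, so the earlier logarithmic bounds grow linearly in $n$. Here $d_{\rm pol}=1$, and Theorem 4.2 gives $O(\log(nT))$.

## 4 Strong Adversary Case

### 4.1 Lower Bound

We first record a version of the lower bound of Foster et al. (2021) that includes the factor $\log T$. It combines their block construction with the change of measure of Lai and Robbins (1985).

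**Theorem 4.1.** Fix $\Pi$, $\Delta\le1/8$ and $T\ge(16d_{\rm pol}/\Delta)^4$. There are a class $\mathcal F$ and a fixed context sequence with the following properties. The class induces $\Pi$, has size $|\Pi|$, and all its members have gap $\Delta$. For every algorithm, some $f^\star\in\mathcal F$ gives
$$\mathbb E R_T\ge\frac{d_{\rm pol}\log T}{64\Delta}.$$

**Proof sketch.** Show each context of an extremal sequence for many consecutive rounds. Each pair counted by Definition 2.1 is optimal under an alternative that all earlier data leave untouched. The learner must therefore try that pair $\Omega(\log T/\Delta^2)$ times. Appendix C.1 has the details.

### 4.2 Upper Bound

Algorithm 1 follows the structure of VarCB (Jia et al., 2024). It has three elements.

**1. Forecasting rewards.** A Prod forecaster produces estimates $\hat f_t$ with total squared error at most $\beta$. The confidence set keeps the functions that have stayed within $\beta$ of these estimates.

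**2. Checking disagreement between policies.** If all surviving functions recommend the same action, the learner plays it at no cost, however much their values differ.

**3. Inverse gap weighting on a slower clock.** Otherwise the learner randomizes among the recommended actions. The exploration parameter depends on the number of disagreement rounds so far, which removes the need to know $\Delta$.

> **Algorithm 1.** Input $\delta\in(0,1/2]$. Set $\beta=8\log(|\mathcal F|/\delta)$, $K=\max_x|\{\pi(x):\pi\in\Pi\}|$ and $v_1(f)=1/|\mathcal F|$. In round $t$:
>
> 1. Let $\hat f_t=\sum_f v_t(f)f$ and
> $$\mathcal F_t=\Big\{f:\ \sum_{s<t}\mathbb E_{a\sim p_s}\big(f(x_s,a)-\hat f_s(x_s,a)\big)^2\le\beta\Big\}.$$
> If $\mathcal F_t$ is empty, play arbitrarily from now on.
> 2. Let $\mathcal A_t=\{\pi_f(x_t):f\in\mathcal F_t\}$, $k_t=|\mathcal A_t|$, $n_t=|\{s\le t:k_s\ge2\}|$ and $\gamma_t=\sqrt{n_t/(K\beta)}$.
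> 3. Let $b_t$ maximize $\hat f_t(x_t,\cdot)$ over $\mathcal A_t$, and put $g_t(a)=\hat f_t(x_t,b_t)-\hat f_t(x_t,a)$. Set
> $$p_t(a)=\frac1{k_t(1+\gamma_tg_t(a))}\qquad\text{for }a\in\mathcal A_t\setminus\{b_t\},$$
> and give the remaining probability to $b_t$.
> 4. Play $a_t\sim p_t$, observe $r_t$, and update
> $$v_{t+1}(f)=v_t(f)\Big(1+\tfrac14\big(f(x_t,a_t)-\hat f_t(x_t,a_t)\big)\big(r_t-\hat f_t(x_t,a_t)\big)\Big).$$

**Theorem 4.2.** Let $\mathcal F$ be finite. Against a strong adversary, with probability at least $1-2\delta$, Algorithm 1 satisfies for all $T$
$$R_T\le14\min\Big\{\sqrt{A\beta T},\ \frac{144\,d(\pi^\star)\,\beta}{\Delta}\Big\}+\log\frac1\delta.$$
The bound by the first term in the minimum does not need the gap condition.

The proof is in Appendix C.2. Taking $\delta=1/T$ gives the expected regret in Table 1. The gap-dependent term has no separate factor of $A$, and it involves only the dimension at the true policy.

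## 5 Weak Adversary Case

We now ask whether $\log|\mathcal F|$ must multiply the dimension.

### 5.1 Lower Bound with Three Actions

**Theorem 5.1.** There is an absolute constant $C$ such that the following holds for all integers $m\ge1$ and $\ell\ge C\log(2m)$, all $\Delta\le1/12$, and all $T\ge m^2\ell/\Delta^2$. There is a three-action class with $|\mathcal F|=m2^\ell+1$ and $2m\le d_{\rm pol}\le2m+\ell$, all of whose members have gap $\Delta$. Under i.i.d. uniform contexts, every algorithm has, for some $f^\star\in\mathcal F$,
$$\mathbb E R_T\ge\frac{m\ell}{408\Delta}.$$

For $\ell\le m$ this is $\Omega(d_{\rm pol}\log|\mathcal F|/\Delta)$. For $\ell=m$ it is $\Omega(d_{\rm pol}^2/\Delta)$.

**Proof sketch.** As in Jia et al. (2024), a default action is optimal except possibly in one of $m$ regions. In the exceptional region, an unknown parity of the context decides which of the other two actions is optimal. The remaining action is made worse by exactly enough to keep their average unchanged. To clear a region, the learner needs about as many samples as it would take to learn the parity, namely $\ell/\Delta^2$. See Appendix D.1.

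### 5.2 Upper Bound with Two Actions

Let $\mathcal A=\{\pm1\}$, and let $\Delta_t\ge\Delta$ be the gap at $x_t$. If $a_t$ is uniform, then $o_t=a_t(2r_t-1)$ lies in $[-1,1]$ and
$$\mathbb E[o_t]=\pi^\star(x_t)\Delta_t.\tag{1}$$
Thus the mean of $y\,o_t$ is negative whenever $y$ is the wrong action. This is the property that fails in Theorem 5.1. Algorithm 2 has four elements.

**1. Proposing an action.** A Prod forecaster over $\Pi$ proposes an action $y_t$ by weighted majority. This is the local estimation task.

**2. Forming claims.** An auditor decides whether $y_t$ can be trusted. Let
$$G_t(\pi)=\{s\le t:\pi(x_s)=y_s\}.$$
Let $\mathcal L_t$ be the family of all intersections of these sets, including the empty intersection $[t]$. A member $Z\in\mathcal L_t$ represents the claim that the proposals in the rounds of $Z$ are all correct. Its rank $\mathrm{rk}_t(Z)$ is the largest $k$ for which $\mathcal L_t$ contains a chain $Z_0\subsetneq\dots\subsetneq Z_k=Z$.

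**3. Checking disagreement by a vote.** Each claim pays a factor $\varepsilon=T^{-3}$ per unit of rank. It gains relative weight when observations support the proposals it covers. The learner explores if most of the weight is on claims that omit the current round. No union bound over $\Pi$ is needed, because we compare each false claim only with its own true part.

**4. Separating the data.** Each observation goes to either the forecaster or the auditor. As a result, the audit observations on wrong proposals have almost no influence on the run. They can then be treated as fresh evidence against false claims.

> **Algorithm 2.** Set $\varepsilon=T^{-3}$ and $H=3(d_{\rm pol}+1)\log T+1$. Run epochs $j=1,2,\dots$ with $\eta=2^{-j}$. An epoch ends after $N=\lceil H/\eta^2\rceil$ explorations. At its start, discard all data, set $\mathcal P=\mathcal B=\emptyset$, and number the rounds from $1$. In round $t$:
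>
> 1. Let $v_t(\pi)\propto\prod_{s\in\mathcal P}(1+\eta\,\pi(x_s)o_s)$ be a distribution on $\Pi$. Put $\mu_t=\sum_\pi v_t(\pi)\pi(x_t)$ and $y_t=\mathrm{sign}(\mu_t)$, with $\mathrm{sign}(0)=1$.
> 2. For $Z\in\mathcal L_t$, let
> $$w_t(Z)=\varepsilon^{\mathrm{rk}_t(Z)}\prod_{s\in\mathcal B\setminus Z}\exp(\eta^2-\eta y_so_s),\qquad q_t=\frac{\sum_{Z\not\ni t}w_t(Z)}{\sum_Zw_t(Z)}.$$
> 3. Draw $U_t$ uniformly from $(1/2,1)$. If $q_t<U_t$, play $y_t$.
> 4. Otherwise *explore*: play a uniform action, record $o_t$, and add $t$ to $\mathcal P$ or to $\mathcal B$ according to a fair coin.

**Theorem 5.2.** Let $A=2$, and let $\mathcal F$ be finite or infinite. Against a weak adversary, Algorithm 2 satisfies
$$\mathbb E R_T=O\Big(\frac{d_{\rm pol}\log T}{\Delta}\Big),$$
where the hidden constant is absolute.

The proof is in Appendix D.2. By Theorem 4.1, this rate is optimal for every two-action policy class.

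## 6 Open Questions

**Two actions against a strong adversary.** Our bounds place this regret between $d_{\rm pol}\log T/\Delta$ and $d_{\rm pol}\log(|\mathcal F|T)/\Delta$. We do not know which is correct for large classes. Lemma D.3 needs future contexts to be independent of past audit observations.

**Computation.** Our results are statistical. Algorithm 1 enumerates $\mathcal F$, and Algorithm 2 sums over a family that can be exponentially large in $d_{\rm pol}$. It remains open whether an optimization oracle suffices for the rate in Theorem 5.2.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- J. Brakensiek and V. Guruswami. Redundancy is all you need. STOC, 2025.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.
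- C. Dann, C.-Y. Wei and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021. arXiv:2010.03104.
- S. Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. COLT, 2024.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- Z. Jia, J. Qian, A. Rakhlin and C.-Y. Wei. How does variance shape the regret in contextual bandits? NeurIPS, 2024. arXiv:2410.12713.
- S. Khanna, A. Putterman and M. Sudan. Code sparsification and its applications. SODA, 2024.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
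- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- G. Li, P. Kamath, D. Foster and N. Srebro. Understanding the eluder dimension. NeurIPS, 2022.
- W. Mou, Z. Wen and X. Chen. On the sample complexity of reinforcement learning with policy space generalization. Preprint, 2020.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- A. Sekhari, K. Sridharan, W. Sun and R. Wu. Contextual bandits and imitation learning via preference-based active queries. arXiv:2307.12926, 2023.

# Appendices

## A Related Work

**Gap-dependent regret.** Inverse gap weighting is due to Abe and Long (1999), and Lemma C.2 adapts its analysis by Foster and Rakhlin (2020). Foster et al. (2021), Sekhari et al. (2023) and Jia et al. (2024) all restrict it to plausible actions. Prod is due to Cesa-Bianchi et al. (2007). The main new step in Theorem 4.2 is the count in Lemma C.3. Dann et al. (2023) obtain logarithmic regret under a gap between *policies*. That gap can be far smaller than $\Delta$ when two policies differ on few rounds.

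**Disagreement dimensions.** Mou et al. (2020) use an eluder dimension for policies in reinforcement learning with a simulator or a deterministic system. Li et al. (2022) and Hanneke (2024) study its combinatorics. Lemma B.2 and Lemma D.1(a) are versions of observations in the latter paper. Hanneke and Yang (2015) remove an estimation factor from bounds for pool-based active learning by repeatedly querying nearly identical points. Our learner cannot do this, since a context may never recur.

**Sparsification.** Khanna et al. (2024) and Brakensiek and Guruswami (2025) use dimension and chain length to avoid a crude union bound when sparsifying codes. Their results motivated our rank penalty, although our proofs do not use them. Lemma C.3 uses random sampling in the manner of Clarkson and Shor (1989).

## B Technical Tools

We use three elementary inequalities:

- $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.
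- $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$.
- $e^u\le1+u+u^2$ for $u\le1$.

**Lemma B.1** (see Lattimore and Szepesvári, 2020).

(a) *Ville's inequality.* A nonnegative supermartingale that starts at $1$ stays at most $1/\delta$ forever, with probability at least $1-\delta$.

(b) *Hoeffding's lemma.* If $X\in[-1,1]$, then $\mathbb Ee^{\eta X}\le\exp(\eta\mathbb EX+\eta^2/2)$.

(c) *Bretagnolle–Huber inequality.* For laws $P,Q$ and any event $E$, $P(E)+Q(E^c)\ge\frac12\exp(-\mathrm{KL}(P\|Q))$.

**Lemma B.2.** $|\Pi|\le2^{d_{\rm pol}}$.

**Proof.** Start with any finite nonempty $V\subset\Pi$. While more than one policy remains, pick a context at which the remaining policies take $c_i\ge2$ values, and keep the largest group. The size drops by a factor of at most $c_i\le2^{c_i-1}$. If $\pi^\circ$ is the last policy left, then $\log_2|V|\le\sum_i(c_i-1)\le d(\pi^\circ)$. ∎

## C Omitted Proofs in Section 4

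### C.1 Proof of Theorem 4.1

Write $d=d_{\rm pol}$, and choose $\pi^\circ$ and $x^{(1)},\dots,x^{(m)}$ attaining it. Deleting a context with $|\mathcal C_i|=1$ changes none of the other sets, so we may assume $m\le d$. For $\pi\in\Pi$, define
$$f_\pi(x,a)=\tfrac12+\Delta\,\mathbb I[a=\pi^\circ(x)]+2\Delta\,\mathbb I[a=\pi(x)\ne\pi^\circ(x)].$$
This function has greedy policy $\pi$ and gap $\Delta$. Rewards are Bernoulli. Block $i$ shows $x^{(i)}$ for $n=\lfloor T/d\rfloor\ge T/(2d)$ rounds, and any remaining rounds are filled arbitrarily.

Let $R$ be the algorithm's largest expected regret over the class. If $R>\sqrt T$, we are done, because $\sqrt T\ge(16d/\Delta)T^{1/4}\ge4d\log T/\Delta$. Assume therefore that $R\le\sqrt T$.

Fix $i$ and $b\in\mathcal C_i\setminus\{\pi^\circ(x^{(i)})\}$, and let $\pi$ witness that $b\in\mathcal C_i$. Let $N_{i,b}$ count the plays of $b$ in block $i$, and write $\mathbb E_\circ$ for expectation under $f_{\pi^\circ}$. On the first $i$ blocks, $f_\pi$ and $f_{\pi^\circ}$ differ only at $(x^{(i)},b)$. By the chain rule, the divergence between the two laws of this history is
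$$-\tfrac12\log(1-16\Delta^2)\,\mathbb E_\circ N_{i,b}\le16\Delta^2\,\mathbb E_\circ N_{i,b}.$$
The event $N_{i,b}>n/2$ costs at least $n\Delta/2$ under $f_{\pi^\circ}$. Its complement costs at least as much under $f_\pi$. Lemma B.1(c) gives
$$2\sqrt T\ge\frac{n\Delta}4\exp(-16\Delta^2\,\mathbb E_\circ N_{i,b}).$$
Hence $16\Delta^2\,\mathbb E_\circ N_{i,b}\ge\log\frac{\Delta\sqrt T}{16d}\ge\frac14\log T$. There are $d$ pairs $(i,b)$, and each play of such a pair costs $\Delta$ under $f_{\pi^\circ}$. Summing proves the theorem. ∎

### C.2 Proof of Theorem 4.2

Write $u_t(a)=f^\star(x_t,a)-\hat f_t(x_t,a)$ and $\mathrm{err}_t=\mathbb E_{a\sim p_t}u_t(a)^2$. Let $\mathrm{reg}_t$ be the expected regret of $p_t$. Since $p_t(b_t)\ge1/k_t$, we have
$$p_t(a)\ge\frac1{k_t(1+\gamma_tg_t(a))}\qquad\text{for all }a\in\mathcal A_t.\tag{2}$$

**Lemma C.1.** With probability at least $1-\delta$, $\sum_{s\le t}\mathrm{err}_s\le\beta$ for all $t$. On this event, $f^\star\in\mathcal F_t$ for all $t$.

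**Proof.** Because $\hat f_t$ is the $v_t$-average of the class, the update preserves total weight. Each $v_t$ is therefore a distribution. Put $X_t=u_t(a_t)(r_t-\hat f_t(x_t,a_t))$. From $v_{t+1}(f^\star)\le1$ we get $\prod_{s\le t}(1+X_s/4)\le|\mathcal F|$.

Given the past and $x_t$, we have $\mathbb EX_t=\mathrm{err}_t$ and $\mathbb EX_t^2\le\mathrm{err}_t$. Thus $\mathbb E(1+X_t/4)^{-1}\le1-\mathrm{err}_t/8$. It follows that
$$\exp\Big(\sum_{s\le t}\mathrm{err}_s/8\Big)\prod_{s\le t}(1+X_s/4)^{-1}$$
is a supermartingale, which we stop if $\mathcal F_t$ becomes empty. Apply Lemma B.1(a). ∎

The next two lemmas are stated on this event. Fix $T$, and put $n=n_T$, $\gamma=\gamma_T$ and $d=d(\pi^\star)$.

**Lemma C.2.** $\sum_{t\le T}\mathrm{reg}_t\le7\sqrt{K\beta n}$.

**Proof.** Let $a^\star=\pi^\star(x_t)$, which lies in $\mathcal A_t$. If $k_t=1$, the regret is zero. Otherwise,
$$\mathrm{reg}_t=\mathbb E_{p_t}g_t-\mathbb E_{p_t}u_t+u_t(a^\star)-g_t(a^\star).$$
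The definition of $p_t$ gives $\mathbb E_{p_t}g_t\le1/\gamma_t$. The AM–GM inequality and (2) give
$$-\mathbb E_{p_t}u_t\le\frac{k_t\gamma_t}4\mathrm{err}_t+\frac1{k_t\gamma_t},$$
$$u_t(a^\star)\le\frac{k_t\gamma_t}4\mathrm{err}_t+\frac1{k_t\gamma_tp_t(a^\star)}\le\frac{k_t\gamma_t}4\mathrm{err}_t+\frac1{\gamma_t}+g_t(a^\star).$$
So $\mathrm{reg}_t\le3/\gamma_t+K\gamma\,\mathrm{err}_t/2$. The sum over the $n$ disagreement rounds is at most $6\sqrt{K\beta n}+\frac12\sqrt{K\beta n}$. ∎

**Lemma C.3.** $n\le128\,d\,\beta(1+\gamma\Delta)/\Delta^2$.

**Proof.** *Step 1: a surviving policy has rarely been wrong.* Take $s<t\le T$ and $f\in\mathcal F_t$. Suppose that $a'=\pi_f(x_s)$ differs from $a^\star=\pi^\star(x_s)$. The confidence sets are nested, so both actions lie in $\mathcal A_s$ and $k_s\ge2$. Suppress the context $x_s$, and define
$$\psi_s(a)=|f(a)-\hat f_s(a)|+|f^\star(a)-\hat f_s(a)|,\qquad M=\max_{a\in\{a',a^\star,b_s\}}\psi_s(a).$$
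Since $f(a')\ge f(a^\star)$ and $f^\star(a^\star)\ge f^\star(a')+\Delta$, we have $M\ge\Delta/2$. Since $f(a')\ge f(b_s)$ and $f^\star(a^\star)\ge f^\star(b_s)$, all three actions satisfy $g_s(a)\le2M$. Applying (2) to an action attaining $M$ gives
$$\mathbb E_{p_s}\psi_s^2\ge\frac{M^2}{k_s(1+2\gamma M)}\ge\frac{\Delta^2}{4k_s(1+\gamma\Delta)},$$
where the last step uses that the middle expression increases with $M$.

Both $f$ and $f^\star$ lie in $\mathcal F_t$, so $\sum_{s<t}\mathbb E_{p_s}\psi_s^2\le4\beta$. With $\rho_s=\Delta^2/\big(32\beta k_s(1+\gamma\Delta)\big)\le1$, we obtain
$$\sum_{s<t:\ \pi_f(x_s)\ne\pi^\star(x_s)}\rho_s\le\tfrac12\qquad\text{for every }f\in\mathcal F_t.\tag{3}$$

*Step 2: extracting an eluder sequence.* Hold the trajectory fixed, and retain each disagreement round $t$ independently with probability $\rho_t$. Each of the $k_t-1$ actions in $\mathcal A_t\setminus\{\pi^\star(x_t)\}$ is recommended by some $f\in\mathcal F_t$. By (3), with probability at least $1/2$, the policy $\pi_f$ agrees with $\pi^\star$ on all retained rounds before $t$. This event is independent of whether $t$ is retained.

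Apply Definition 2.1 to the retained contexts and take expectations. Since $(k_t-1)/k_t\ge1/2$,
$$d\ge\sum_{t\le T:\ k_t\ge2}\rho_t\,\frac{k_t-1}2\ge\frac{n\Delta^2}{128\beta(1+\gamma\Delta)}.\qquad∎$$

**Proof of Theorem 4.2.** Substitute $\gamma=\sqrt{n/(K\beta)}$ into Lemma C.3 and solve the quadratic inequality in $\sqrt n$. This gives
$$\sqrt{K\beta n}\le\big(\sqrt{128\,dK}+128\,d\big)\frac\beta\Delta.$$
Sequences of length one show that $d\ge K-1\ge1$. Hence $K\le2d$, and the right side is at most $144d\beta/\Delta$. We also have $\sqrt{K\beta n}\le\sqrt{A\beta T}$, without using the gap.

The realized regret $Y_t\in[0,1]$ of round $t$ satisfies $\mathbb Ee^{Y_t}\le e^{2\,\mathrm{reg}_t}$, given the past and $x_t$. By Lemma B.1(a), with probability at least $1-\delta$, $R_T\le2\sum_{t\le T}\mathrm{reg}_t+\log(1/\delta)$ for all $T$. Lemmas C.1 and C.2 complete the proof. ∎

## D Omitted Proofs in Section 5

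### D.1 Proof of Theorem 5.1

**The class.** The contexts are pairs $(i,z)\in[m]\times\mathbb F_2^\ell$, drawn uniformly. The actions are $0$, $+1$ and $-1$, and rewards are Bernoulli. Put $\bar r=\frac12-\Delta$ and $\chi_\theta(z)=(-1)^{\langle\theta,z\rangle}$.

Let $f_0(x,0)=\frac12$ and $f_0(x,\pm1)=\bar r$. For $i\in[m]$ and $\theta\in\mathbb F_2^\ell$, let $f_{i,\theta}$ equal $f_0$ except in region $i$, where
$$f_{i,\theta}((i,z),a)=\bar r+2\Delta\,a\,\chi_\theta(z)\qquad\text{for }a=\pm1.$$
In that region the optimal action is $\chi_\theta(z)$, with mean $\frac12+\Delta$. Every function in the class has gap $\Delta$.

**Its dimension.** Suppose $\pi^\circ$ plays $0$ in region $i$. The first context from that region contributes at most $2$ and excludes the policies of all $f_{i,\theta}$. Later contexts from the region contribute nothing.

There is at most one region where $\pi^\circ$ does not play $0$. Its first context contributes at most $2$ and confines $\theta$ to an affine subspace. Each later nonzero contribution equals $1$ and halves that subspace. Hence $d_{\rm pol}\le2m+\ell$. Taking $\pi^\circ=\pi_{f_0}$ and one context with $z\ne0$ from each region gives $d_{\rm pol}\ge2m$.

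**A neglected region.** Regret is nonnegative in each round, so it suffices to consider the first $T_0=\lceil m^2\ell/\Delta^2\rceil$ rounds. Put $n_0=\lfloor\ell/(51\Delta^2)\rfloor\ge\ell/(102\Delta^2)$. Let $N_i$ count the nonzero actions played in region $i$, and let $P_0$ and $\mathbb E_0$ refer to $f_0$.

The expected regret under $f_0$ is $\Delta\sum_i\mathbb E_0N_i$. If this is at least $m\Delta n_0/4$, we are done. Otherwise, Markov's inequality gives an $i$ with $P_0(N_i<n_0)\ge3/4$.

Modify the algorithm to play $0$ in region $i$ once it has made $n_0$ nonzero plays there. This does not change the probability of $\{N_i<n_0\}$ under any function. Let $\bar P$ be the law of the history under $f_{i,\theta}$ with $\theta$ uniform.

**The mixture is close to $P_0$.** Let $I_t$ indicate a nonzero play in region $i$, and put $\xi_t=2\Delta a_t(r_t-\bar r)/(\bar r(1-\bar r))$. The likelihood ratio of $f_{i,\theta}$ against $f_0$ satisfies $L_0(\theta)=1$ and
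$$L_t(\theta)=L_{t-1}(\theta)\big(1+I_t\chi_\theta(z_t)\xi_t\big).$$
Under $P_0$, when $I_t=1$, the variable $\xi_t$ has conditional mean zero and variance $\kappa=4\Delta^2/(\bar r(1-\bar r))\le17\Delta^2$. Therefore $L_t(\theta)^2(1+\kappa)^{-\sum_{s\le t}I_s}$ is a martingale. Since $\sum_sI_s\le n_0$, we get $\mathbb E_0L_t(\theta)^2\le e^{\kappa n_0}\le e^{\ell/3}$.

The average $\bar L_t=2^{-\ell}\sum_\theta L_t(\theta)$ is also a martingale. Bound $I_t$ by $1$, and use that $z_t$ is uniform and independent of the past. Orthogonality of the characters gives
$$\mathbb E_0(\bar L_t-\bar L_{t-1})^2\le\kappa\,\mathbb E_0\Big(2^{-\ell}\sum_\theta L_{t-1}(\theta)\chi_\theta(z_t)\Big)^2=\kappa\,4^{-\ell}\sum_\theta\mathbb E_0L_{t-1}(\theta)^2\le\kappa e^{-\ell/3}.$$
Summing over $t$ yields $\mathbb E_0(\bar L_{T_0}-1)^2\le34m^2\ell e^{-\ell/3}$. For a large enough $C$ this is at most $1/4$, so $\mathrm{TV}(P_0,\bar P)\le1/4$. Hence $\bar P(N_i<n_0)\ge1/2$, and the same holds for the original algorithm.

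**Conclusion.** By Chebyshev's inequality, region $i$ appears at least $T_0/(2m)$ times with probability at least $1-4m/T_0\ge3/4$. Under the mixture, with probability at least $1/4$, the original algorithm therefore plays $0$ in region $i$ at least
$$\frac{T_0}{2m}-n_0\ge\frac{m\ell}{4\Delta^2}$$
times. Each such play costs $\Delta$. Some $\theta$ thus gives expected regret at least $m\ell/(16\Delta)$. ∎

### D.2 Proof of Theorem 5.2

Fix an epoch and condition on everything before it. Since the adversary is weak, the remaining contexts are fixed. Call round $t$ *wrong* if $y_t\ne\pi^\star(x_t)$.

For $Y\subset[t]$, let $\mathrm{cl}_t(Y)$ be the intersection of all sets $G_t(\pi)$ that contain $Y$. This is the smallest member of $\mathcal L_t$ containing $Y$. Put $\mathcal L_0=\{\emptyset\}$.

**Lemma D.1.** The following hold for every sequence of proposals.

(a) Every rank is at most $d_{\rm pol}+1$.

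(b) For $Y\in\mathcal L_t$, $\displaystyle\sum_{Z\in\mathcal L_t:\ Z\supsetneq Y}\varepsilon^{\mathrm{rk}_t(Z)-\mathrm{rk}_t(Y)}\le2T\varepsilon$.

(c) For $Y\in\mathcal L_t$, $\displaystyle\sum_{Z\in\mathcal L_{t+1}:\ Z\cap[t]=Y}\varepsilon^{\mathrm{rk}_{t+1}(Z)}\le(1+\varepsilon)\,\varepsilon^{\mathrm{rk}_t(Y)}$.

**Proof.** (a) Take a chain $Z_0\subsetneq\dots\subsetneq Z_k$, and pick $s_i\in Z_i\setminus Z_{i-1}$. Since $Z_{i-1}$ is an intersection of sets $G_t(\pi)$, some $\pi_i$ has $Z_{i-1}\subset G_t(\pi_i)$ and $s_i\notin G_t(\pi_i)$. So $\pi_i$ agrees with the proposals at $s_1,\dots,s_{i-1}$ and disagrees at $s_i$. Along $x_{s_1},\dots,x_{s_{k-1}}$, each $\pi_i$ with $i<k$ therefore first departs from $\pi_k$ at $x_{s_i}$. Hence $k-1\le d(\pi_k)$.

(b) Let $Z\supsetneq Y$, and let $h\ge1$ be the difference of their ranks. Starting from $Y$, repeatedly add a missing element of $Z$ and take the closure. Each step stays inside $Z$ and raises the rank, so we reach $Z$ within $h$ steps. Thus $Z$ is determined by $Y$ and a list of $h$ rounds, with repetitions allowed. The sum is at most $\sum_{h\ge1}(T\varepsilon)^h\le2T\varepsilon$.

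(c) Every $Y'\in\mathcal L_t$ satisfies $\mathrm{cl}_{t+1}(Y')\cap[t]=Y'$. So $\mathrm{cl}_{t+1}$ maps a strict chain ending at $Y$ to a strict chain ending at $\mathrm{cl}_{t+1}(Y)$. Every $Z$ in the sum contains $\mathrm{cl}_{t+1}(Y)$, and therefore has rank at least $\mathrm{rk}_t(Y)$. The only candidates are $Y$ and $Y\cup\{t+1\}$. If both occur, the second has rank at least $\mathrm{rk}_t(Y)+1$. ∎

The next lemma bounds the cost of exploring. Let $\mathcal E$ be the set of exploration rounds of the epoch.

**Lemma D.2.** $\mathbb E\sum_{t\in\mathcal E}\Delta_t\le54H/\eta$.

**Proof.** Write $S$ for this expectation, and $S'$ for the same expectation restricted to wrong rounds. Here $\mathcal P$ and $\mathcal B$ denote the sets at the end of the epoch. Note that $N\le2H/\eta^2$, and that $\log|\Pi|\le H$ by Lemma B.2.

*Local estimation.* Compare the average unnormalized Prod weight with the weight of $\pi^\star$:
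$$\eta\sum_{t\in\mathcal P}\mu_to_t\ge\sum_{t\in\mathcal P}\log(1+\eta\mu_to_t)\ge-\log|\Pi|+\sum_{t\in\mathcal P}\big(\eta\,\pi^\star(x_t)o_t-\eta^2\big).$$
Hence $\sum_{t\in\mathcal P}(\pi^\star(x_t)-\mu_t)o_t\le3H/\eta$. The decision to explore is made before the coin and $o_t$ are drawn. By (1), the expectation of this sum is therefore
$$\tfrac12\,\mathbb E\sum_{t\in\mathcal E}\big(1-\pi^\star(x_t)\mu_t\big)\Delta_t.$$
The factor $1-\pi^\star(x_t)\mu_t$ is nonnegative, and it is at least $1$ on wrong rounds. So $S'\le6H/\eta$.

*Global search.* Let $W_t$ be the total weight on $\mathcal L_t$ after round $t$. That is, if $t\in\mathcal B$, we first multiply $w_t(Z)$ by $\exp(\eta^2-\eta y_to_t)$ for each $Z\not\ni t$. Put $W_0=1$.

Every $Z\in\mathcal L_t$ restricts to a member $Z\cap[t-1]$ of $\mathcal L_{t-1}$, and the product in $w_t(Z)$ depends only on this restriction. Lemma D.1(c) gives
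$$W_t\le(1+\varepsilon)W_{t-1}\Big(1+\mathbb I[t\in\mathcal B]\,q_t\big(e^{\eta^2-\eta y_to_t}-1\big)\Big).$$
Since $\eta\le1/2$, we have $e^{\eta^2-\eta y_to_t}-1\le-\eta y_to_t+4\eta^2$. The claim $Z=[t]$ has an empty product, so $W_t\ge\varepsilon^{d_{\rm pol}+1}$ by Lemma D.1(a). Taking logarithms,
$$\sum_{t\in\mathcal B}q_ty_to_t\le\frac{3(d_{\rm pol}+1)\log T+T\varepsilon}\eta+4\eta N\le\frac{9H}\eta.$$

The expectation of the left side is $\frac12\mathbb E\sum_{t\in\mathcal E}q_ty_t\pi^\star(x_t)\Delta_t$. On exploration rounds $q_t\in[\frac12,1]$, so $q_ty_t\pi^\star(x_t)\ge\frac12-\frac32\mathbb I[t\text{ is wrong}]$. Thus $S/4-3S'/4\le9H/\eta$, which gives $S\le54H/\eta$. ∎

It remains to show that the learner rarely trusts a wrong proposal.

**Lemma D.3.** With probability at least $1-4/T$, every wrong round of the epoch is an exploration round.

**Proof.** *Step 1: two tables of observations.* For each round $t$, draw in advance the threshold $U_t$, the fair coin, and two copies $o_t^{(1)},o_t^{(2)}$ of the observation that exploring at $t$ would produce. All these variables are independent. This construction is possible because the adversary is weak.

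Give the algorithm $o_t^{(2)}$ if round $t$ is wrong and is assigned to $\mathcal B$, and give it $o_t^{(1)}$ in every other exploration. The table is chosen without looking at either entry, so the algorithm's law is unchanged. Let $\mathcal G$ be the $\sigma$-field generated by the thresholds, the coins and the first table. The second table is independent of $\mathcal G$.

*Step 2: an ideal run.* Call $Z\in\mathcal L_t$ *sound* if $Z\subset G_t(\pi^\star)$. The ideal run uses the same random variables and the same rules, except that it replaces $q_t$ by
$$q_t'=\sum_{Z\text{ sound},\ t\notin Z}\nu_t(Z),\qquad\text{where}\quad\nu_t(Z)=\frac{w_t(Z)}{\sum_{Y\text{ sound}}w_t(Y)}.$$
This is well defined because $G_t(\pi^\star)$ is sound.

A sound claim contains no wrong round, which has two consequences. First, $q_t'=1$ on wrong rounds, so the ideal run explores all of them. Second, all sound claims carry the same factors from the second table, and these factors cancel in $\nu_t$. The forecaster reads only the first table. By induction on $t$, the ideal run's proposals, decisions, sets $\mathcal P$ and $\mathcal B$, families $\mathcal L_t$, ranks and distributions $\nu_t$ are all $\mathcal G$-measurable.

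*Step 3: unsound claims have little weight.* Work along the ideal run, at a round $t$ that it reaches. For an unsound $Z$, put $Y=Z\cap G_t(\pi^\star)$. Then $Y\in\mathcal L_t$ is sound, $Y\subsetneq Z$, and all rounds of $Z\setminus Y$ are wrong. With $\mathcal B$ denoting the audit rounds before $t$,
$$\frac{w_t(Z)}{w_t(Y)}=\varepsilon^{\mathrm{rk}_t(Z)-\mathrm{rk}_t(Y)}\prod_{s\in\mathcal B\cap(Z\setminus Y)}\exp\big(-\eta\,\pi^\star(x_s)o_s^{(2)}-\eta^2\big).$$
Given $\mathcal G$, the index set is fixed and the factors are independent. Each factor has mean at most $1$, by (1) and Lemma B.1(b).

Let $\Gamma_t$ be the total unsound weight divided by the total sound weight. Group the unsound claims by $Y$. Since $\nu_t$ is $\mathcal G$-measurable, Lemma D.1(b) gives
$$\mathbb E[\Gamma_t\mid\mathcal G]\le\sum_{Y\text{ sound}}\nu_t(Y)\sum_{Z\supsetneq Y}\varepsilon^{\mathrm{rk}_t(Z)-\mathrm{rk}_t(Y)}\le2T\varepsilon.$$

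*Step 4: coupling.* Evaluate $q_t$ on the ideal history, so that $|q_t-q_t'|\le\Gamma_t$. The two runs share their history until their decisions first differ. A first difference at round $t$ requires $U_t$ to lie between $q_t$ and $q_t'$. The variable $U_t$ is independent of both and has density at most $2$. Hence the runs differ with probability at most
$$2\sum_t\mathbb E\Gamma_t\le4T^2\varepsilon=\frac4T,$$
where we set $\Gamma_t=0$ after the ideal epoch ends. When the runs agree, the actual run explores every wrong round. ∎

**Proof of Theorem 5.2.** An exploration costs $\Delta_t/2$ in expectation. Any other round costs nothing unless it is wrong. By Lemmas D.2 and D.3, the expected regret of epoch $j$, given that it is reached, is at most $27H2^j+4\le28H2^j$.

Completing the epoch takes $N\ge H4^j$ explorations, each with $\Delta_t\ge\Delta$. By Lemma D.2 and Markov's inequality, this has conditional probability at most $54\cdot2^{-j}/\Delta$.

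Let $j_0$ be the least $j$ with $2^{-j}\le\Delta/216$, so that $2^{j_0}\le432/\Delta$. Each epoch $j\ge j_0$ is completed with conditional probability at most $1/4$. Therefore
$$\mathbb ER_T\le28H\Big(\sum_{j\le j_0}2^j+\sum_{i\ge1}4^{-i}2^{j_0+i}\Big)\le84H\,2^{j_0}=O\Big(\frac{d_{\rm pol}\log T}\Delta\Big).\qquad∎$$
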